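\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{defi}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}

\renewcommand{\rho}{\varrho}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\gap}{{\rm gap}_\pi(U_\rho)}

\begin{document}

\title{Spectral gap of simple slice sampling for overlapping modes and the Kakeya problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simple slice sampling for densities on $\R^d$ which are the maximum of $M$ log-concave functions of equal height. For disjointly supported affine copies of one function the spectral gap does not depend on $M$. We show that for overlapping Gaussians it can tend to zero in every fixed dimension $d\geq2$. In the plane the worst spectral gap lies, for large $M$, between constant multiples of $(\log\log\log M)/\log M$ and $(\log\log\log M)^2/\log M$. For each $d\geq 2$ a lower bound $M^{-o(1)}$ is equivalent to the tube doubling conjecture in $\R^d$, so it holds for $d=3$ by a theorem of Wang and Zahl. For fixed $M\geq2$ and growing $d$ the worst spectral gap is $e^{-d/e}$ up to a factor $O(d)$.
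\end{abstract}

{\bf Classification. Primary: 65C40; Secondary: 60J22, 42B25, 28A75.}

\section{Introduction}

Many statistical computations require samples from a distribution whose density can be evaluated but not normalized. Let $\rho\colon\R^d\to[0,1]$ satisfy $0<Z:=\int\rho(x)\dd x<\infty$, and consider the distribution
\[
\pi(A)=\frac1Z\int_A\rho(x)\dd x
\]
on $G:=\{\rho>0\}$. Simple slice sampling approximates $\pi$ by the following Markov chain.

\begin{alg}
A transition from $X_n=x\in G$ consists of two draws:
\begin{enumerate}
\item Choose a height $t$ uniformly in $(0,\rho(x))$.
\item Choose $X_{n+1}$ uniformly in the level set $G(t):=\{y\mid\rho(y)\geq t\}$.
\end{enumerate}
\end{alg}

Its transition operator $U_\rho$ is self-adjoint on $L_2(\pi)$. We measure the speed of convergence by
\[
\gap:=1-\Vert U_\rho\Vert_{L_2^0(\pi)\to L_2^0(\pi)},
\]
where $L_2^0(\pi)$ is the subspace of functions with mean zero.

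Conditions for geometric and uniform ergodicity go back to Roberts and Rosenthal \cite{RoRo99} and to Mira and Tierney \cite{MiTi02}. Natarovskii, Rudolf and Sprungk \cite{NRS} show that the spectral gap is determined by the level-set function $\ell_\rho(t):=\lambda_d(G(t))$, where $\lambda_d$ is the Lebesgue measure. They prove $\gap\geq1/(k+1)$ for $\ell_\rho$ in a class $\Lambda_k$, whose main requirement is concavity of $u\mapsto\ell_\rho(e^{-u})^{1/k}$. Rudolf and Sch\"ar \cite{RuSc,Sch} extend this criterion to other reference measures and further targets. A comparison with hybrid slice samplers is given in \cite{PRSW}, and Wasserstein ergodicity is studied in \cite{Has}.

A notable feature of the estimate in \cite{NRS} is that it admits multimodal targets. This is illustrated in \cite[Example~3.8]{NRS} by the maximum of two Gaussian functions of equal height, lowered so that their supports become disjoint. The same reasoning covers any number of disjointly supported affine copies of one function, however elongated, because additional copies only multiply $\ell_\rho$ by a constant. We ask how much of this survives if the modes may overlap. One might expect overlap to be harmless, since the chain jumps between modes regardless of their distance. This is correct on the line and false in every higher dimension.

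To state the results, call an upper semicontinuous log-concave function on $\R^d$ with maximum $1$ and finite positive integral a \emph{bump}. Its level sets at heights $t\in(0,1)$ are convex bodies. A bump is \emph{Gaussian} if it equals $\exp(-(x-m)^TA(x-m))$ with $A$ positive definite. The \emph{aspect ratio} of a convex body is its circumradius divided by its inradius. For
\[
\rho=\max\{\rho_1,\dots,\rho_N\}
\]
with bumps $\rho_i$, and for $M\geq 1$, consider the conditions
\begin{itemize}
\item[(a)] $N\leq M$;
\item[(b)] the level sets of each $\rho_i$ at heights $t\in(0,1)$ have aspect ratio at most $M$.
\end{itemize}
Let $\mathcal M_d(M)$ be the class of those $\rho$ which satisfy (a) \emph{or} (b). Let $\mathcal G_d(M)$ be the subclass in which all bumps are Gaussian and \emph{both} conditions hold. The examples in our first main result belong to the smaller class, while the lower bounds hold for the larger one.

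\medskip
\textbf{First main result (Theorems~\ref{thm:upper} and \ref{thm:plane}):}
For $d\geq2$ and large $M$ we construct $\rho\in\mathcal G_d(M)$ with
\[
\gap\leq C_d\,\frac{(\log\log\log M)^d}{(\log M)^{d-1}}.
\]
In the plane this is optimal up to one triple logarithm: for large $M$,
\[
c\,\frac{\log\log\log M}{\log M}\leq\inf_{\rho\in\mathcal M_2(M)}\gap\leq\inf_{\rho\in\mathcal G_2(M)}\gap\leq C\,\frac{(\log\log\log M)^2}{\log M}.
\]
Thus the order is not $1/\log M$. We leave open the exact size of the triple-logarithmic correction. With countably many Gaussian bumps the spectral gap can vanish, although all local maxima of $\rho$ are global, see Example~\ref{ex:nogap}.

\medskip
\textbf{Second main result (Theorem~\ref{thm:equiv}):}
For each $d\geq2$, a bound $\gap\geq M^{-o(1)}$ on either class is equivalent to the tube doubling conjecture in $\R^d$. By the work of Wang and Zahl \cite{WZ} the bound therefore holds for $d=3$. Its validity for all $d$ would imply the Kakeya conjecture for the Minkowski dimension.

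\medskip
In both results the dimension is fixed. Proposition~\ref{prop:dim} treats the opposite regime: a second log-concave bump can already reduce the spectral gap to $3e^{-d/e}$, and for a fixed number of bumps this exponential rate is sharp.

The examples rest on Besicovitch's phenomenon that thin sets can have a small union while their dilates have a large one. For a fixed dilation factor the planar geometry is classical. The growth of the union is at most logarithmic by the maximal inequalities of C\'ordoba, Str\"omberg and Katz \cite{Co,St,Ka}, and Keich \cite{Kei} gives a digit construction with logarithmic compression. Related recent work concerns Kakeya sets in higher dimensions \cite{FdS} and neighborhoods of truncated Nikodym sets \cite{Al}. Slice sampling leads to dilation factors which tend to one, and this causes the triple logarithms. We prove the geometric estimates needed in that range. We have not compared them in detail with \cite{Al}, and our claim of novelty concerns the statements on slice sampling.

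Section~\ref{sec:upper} contains the construction. In Section~\ref{sec:lower} we derive a spectral gap estimate which needs no concavity of the level-set function, and we deduce the lower bounds from it.

\section{Upper bound of the spectral gap}\label{sec:upper}

For $u>0$ put $G_u:=G(e^{-u})$ and $L(u):=\lambda_d(G_u)$. Fubini's theorem gives for $f\in L_2(\pi)$, compare \cite[Corollary~18]{PRSW},
\begin{equation}\label{eq:dirichlet}
\mathcal E(f):=\langle f,(I-U_\rho)f\rangle_\pi=\frac1Z\int_0^\infty e^{-u}S(u)\dd u,
\qquad S(u):=\min_{c\in\R}\int_{G_u}(f-c)^2\dd x.
\end{equation}
The operator $U_\rho$ is positive semidefinite, see the proof of \cite[Lemma~3.3]{NRS}. Hence $\gap$ is the infimum of $\mathcal E(f)/{\rm Var}_\pi(f)$ over non-constant $f$.

For an ellipsoid or a tube $E$ we write $\alpha E$ for its dilate by $\alpha$ about its center. The positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d$.

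\begin{thm}\label{thm:upper}
Let $d\geq2$. For every sufficiently large $M$ there is $\rho\in\mathcal G_d(M)$ with
\[
\gap\leq C\,\frac{(\log\log\log M)^d}{(\log M)^{d-1}}.
\]
\end{thm}

\begin{rem}
Each single bump of this density has a level-set function in $\Lambda_{\lceil d/2\rceil}$. By \cite[Theorem~3.10]{NRS}, no fixed class $\Lambda_k$ contains the level-set functions of all these maxima.
\end{rem}

The proof uses three auxiliary results. The first says that a plateau of $L$ followed by a steep increase is a bottleneck.

\begin{lem}\label{lem:bottleneck}
Let $0<b\leq a<a'$ with $L(b)>0$ and $L(a')>L(a)$. Then
\[
\gap\leq e^{b-a}\frac{L(a)}{L(b)}+e^{a'-a}\frac{L(a)}{L(a')-L(a)}.
\]
\end{lem}

\begin{proof}
Take $f=\mathbf 1_{G_a}$. The chain can leave $G_a$ from $x\in G_a$ only by drawing a height below $e^{-a}$, which has probability $e^{-a}/\rho(x)$. Thus
\[
Z\mathcal E(f)=\int_{G_a}U_\rho(x,G\setminus G_a)\rho(x)\dd x\leq e^{-a}L(a).
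\]
Furthermore $1/{\rm Var}_\pi(f)=1/\pi(G_a)+1/\pi(G\setminus G_a)$, where $Z\pi(G_a)\geq e^{-b}L(b)$ and $Z\pi(G\setminus G_a)\geq e^{-a'}(L(a')-L(a))$.
\end{proof}

\begin{rem}
The lemma explains our assumption of equal heights. For $\rho=\max\{\mathbf 1_{[0,1]},R^{-1}\mathbf 1_{[0,R]}\}$ with $R>1$, letting $b\downarrow0$ and $a\uparrow a'=\log R$ gives $\gap\leq 2/(R-1)$. So two modes of different heights can be arbitrarily slow. We use maxima because in a sum coinciding bumps would add up to modes of different heights.
\end{rem}

\begin{lem}\label{lem:transfer}
Let $E_1,\dots,E_N\subset\R^d$ be ellipsoids of aspect ratio at most $M$. Suppose that
\[
\lambda_d\Big(\bigcup_i\alpha E_i\Big)\geq R\,\lambda_d\Big(\bigcup_iE_i\Big)
\]
for some $\alpha>1$ and $R\geq2(3^d+1)$, and that $N+(1+\sqrt{\log R})^d\leq M$. Then there is $\rho\in\mathcal G_d(M)$ with $\gap\leq CR^{-1/\alpha^2}$.
\end{lem}

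\begin{proof}
Put $a:=\alpha^{-2}\log R$ and $A:=\lambda_d(\bigcup_iE_i)$. For each $i$ take the Gaussian bump whose level set at height $e^{-a}$ is $E_i$. Its level set at height $e^{-\alpha^2a}$ is $\alpha E_i$.

To create a plateau, divide a cube of volume $A$ into $\lceil\sqrt a\rceil^d$ congruent cubes, of side $h$ say. Add the bump $\exp(-|x-z|^2/h^2)$ for each of their centers $z$. The maximum $\rho$ of all these bumps belongs to $\mathcal G_d(M)$, and $\rho\geq e^{-d/4}$ on the cube. Since $h\sqrt a\leq A^{1/d}$, we have with $b:=\min\{a,d/4\}$ that
\[
L(b)\geq A,\qquad L(a)\leq(3^d+1)A,\qquad L(\alpha^2a)\geq RA.
\]
Lemma~\ref{lem:bottleneck} with $a'=\alpha^2a=\log R$ gives $\gap\leq(3^d+1)(e^{d/4}+2)e^{-a}$.
\end{proof}

To turn $R^{-1/\alpha^2}$ into $O(1/R)$ we need $\alpha=1+O(1/\log R)$. The next lemma achieves this by a multiscale version of the digit construction in \cite{Kei}. The count in its second step follows R\'enyi's argument for expansions in non-integer bases \cite{Re}.

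\begin{lem}\label{lem:construction}
Let $d\geq2$ and $m,n\in\mathbb N$. There is a family of at most $C2^{5dmn}$ ellipsoids $E$, of aspect ratio at most $C2^{5dmn}$ and contained in the ball of radius $C$ around zero, such that
\[
\lambda_d\Big(\bigcup E\Big)\leq\frac{Cm}{n^{d-1}}
\qquad\text{and}\qquad
[0,1)^d\subseteq\bigcup\,(1+10\cdot2^{-m})E.
\]
\end{lem}

\begin{proof}
\emph{Step 1: A line through each point of the unit square.}
Put $J:=mn$ and $k(i):=\lceil i/n\rceil$. Fix $x\in[0,1)$. For $0\leq k\leq m$ let $b_k$ be the right endpoint of the half-open dyadic interval of length $2^{-k}$ which contains $x$. Set $\xi_{kn}:=b_k+2^{-k}$. Then
\[
\xi_{(k-1)n}-\xi_{kn}\in\{2^{-k},2^{1-k}\},\qquad 1\leq k\leq m.
\]
Dividing each interval $[\xi_{kn},\xi_{(k-1)n}]$ into $n$ equal parts defines $2=\xi_0>\xi_1>\dots>\xi_J$. Consider the affine functions
\[
w_0(s):=1,\qquad w_i(s):=8^{-i}2^{k(i)}(\xi_i-s),\quad1\leq i\leq J.
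\]
Since $2^{-k(i)}\leq\xi_i-x\leq4\cdot2^{-k(i)}$, we have $8^{-i}\leq w_i(x)\leq4\cdot8^{-i}$.

Expand $y\in[0,1)$ greedily with these weights. That is, put $y_0:=y$ and
\[
\nu_i:=\lfloor y_{i-1}/w_i(x)\rfloor,\qquad y_i:=y_{i-1}-\nu_iw_i(x),\qquad 1\leq i<J,
\]
and let the last digit be the real number $\nu_J:=y_{J-1}/w_J(x)$. Then $0\leq y_i<w_i(x)$ for $0\leq i<J$, and all digits lie in $[0,32]$. The affine function
\[
Y(s):=\sum_{i=1}^J\nu_iw_i(s)
\]
satisfies $Y(x)=y$ and $|Y'|\leq32\sum_{i\geq1}4^{-i}\leq11$.

\emph{Step 2: The lines concentrate near each $\xi_i$.}
Fix $k\in\{1,\dots,m\}$, a dyadic interval $I\subset[0,1)$ of length $2^{-k}$ with right endpoint $b$, and an index $i$ with $k(i)=k$. The points $\xi_l$ and the functions $w_l$ with $l\leq kn$ are the same for all $x\in I$.

Let $s\in[\xi_i,\xi_{i-1}]$. For $l\geq i$ we have $|\xi_l-s|\leq(l-i+1)2^{1-k}/n$ and $k(l)\leq k+l-i$. Therefore
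\begin{equation}\label{eq:tail}
\Big|Y(s)-\sum_{l=1}^{i-1}\nu_lw_l(s)\Big|\leq\frac{64\cdot8^{-i}}n\sum_{j\geq0}(j+1)4^{-j}\leq\frac{114\cdot8^{-i}}n.
\end{equation}

We claim that at most $8^i$ words $(\nu_1,\dots,\nu_{i-1})$ occur as $(x,y)$ runs through $I\times[0,1)$. For $l\leq kn$ put $v_l:=w_l(b)$ and note that $v_l\geq8^{-l}$. Call a word $(\nu_1,\dots,\nu_r)$ of nonnegative integers \emph{admissible} if
\[
\sum_{l=j+1}^r\nu_lv_l<v_j\qquad\text{for all }0\leq j<r.
\]
The greedy digits satisfy $\sum_{l=j+1}^r\nu_lw_l(x)\leq y_j<w_j(x)$. For $j<l\leq kn$ the ratio $w_l/w_j$ is decreasing on $[x,b]$. Hence every word which occurs is admissible.

Let $N_r$ be the number of admissible words of length $r$, with $N_0=1$. At most $N_{r-1}$ of them end in $0$. To each of the others assign the interval $[\sigma-v_r,\sigma)\subseteq[0,1)$, where $\sigma:=\sum_l\nu_lv_l$. Suppose that two such words $\nu,\nu'$ first differ at position $j$, with $\nu_j<\nu_j'$. Then $\sigma\leq\sigma'-v_r$. This is clear for $j=r$, and for $j<r$ it follows from
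\[
\sigma<\sum_{l\leq j}\nu_l'v_l\leq\sigma'-v_r.
\]
So the intervals are disjoint and $N_r\leq N_{r-1}+8^r$. This gives $N_{i-1}\leq8^i$, as claimed.

\emph{Step 3: The ellipsoids.}
For $p=(x,y)\in[0,1)\times[0,1)^{d-1}$ apply Step~1 to each coordinate of $y$. This gives an affine map $Y_p\colon\R\to\R^{d-1}$ with $Y_p(x)=y$. Write $[\xi_J,2]=[c_p-h_p,c_p+h_p]$, so that $1/4\leq h_p\leq1$. With $\delta:=8^{-J}/n$ define
\[
E_p:=\Big\{(s,z)\;\Big|\;\frac{(s-c_p)^2}{h_p^2}+\frac{|z-Y_p(s)|^2}{\delta^2}\leq1\Big\}.
\]
As the slopes are bounded, $E_p$ lies in a fixed ball and has aspect ratio at most $C/\delta$.

Let $k,I,i$ be as in Step~2 and $s\in[\xi_i,\xi_{i-1}]$. By \eqref{eq:tail} and the count of words, the sections at $s$ of all $E_p$ with $x\in I$ lie in a common set of $(d-1)$-dimensional volume at most $(230/n)^{d-1}$. For given $k$ there are $2^k$ intervals $I$. For each of them the relevant values of $s$ fill an interval of length at most $2^{1-k}$. Summing over $k$, all $E_p$ lie in a set of volume at most $2m(230/n)^{d-1}$.

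Finally, let $p$ run through a $\zeta$-net of $[0,1)^d$ with at most $C\zeta^{-d}\leq C2^{5dmn}$ points, where $\zeta:=2^{-m}\delta/(12\sqrt d)$. Since $0<\xi_J-x\leq2^{1-m}$, any point $(x',y')$ within distance $\zeta$ of $p$ satisfies
\[
\frac{|x'-c_p|}{h_p}+\frac{|y'-Y_p(x')|}\delta\leq1+4(2^{1-m}+\zeta)+\frac{12\sqrt d\,\zeta}\delta\leq1+10\cdot2^{-m}.
\]
Hence it belongs to $(1+10\cdot2^{-m})E_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use Lemma~\ref{lem:construction} with
\[
m:=\lceil\log_2\log\log M\rceil,\qquad n:=\Big\lfloor\frac{\log_2M}{10dm}\Big\rfloor.
\]
The number of ellipsoids and their aspect ratios are at most $C\sqrt M$. For large $M$, Lemma~\ref{lem:transfer} applies with $\alpha:=1+10\cdot2^{-m}$ and $R:=c(\log M)^{d-1}/m^d$, where $c\in(0,1]$ is small enough. We have
\[
(1-\alpha^{-2})\log R\leq20\cdot2^{-m}\,d\log\log M\leq20d.
\]
Thus $\gap\leq CR^{-1/\alpha^2}\leq Ce^{20d}/R$, which is the assertion.
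\end{proof}

The bottlenecks for different $M$ lie at different heights, so they can be combined in one density.

\begin{example}\label{ex:nogap}
Let $d\geq2$. For large $n$ take the family of Lemma~\ref{lem:construction} with $m=\lceil\log_2n\rceil$, and rescale $\R^d$ so that the unit cube gets volume $\sqrt n$. Let $\rho^{(n)}$ be the maximum of the Gaussian bumps which have these ellipsoids as level sets at height $1/n$. The corresponding function $L_n$ satisfies
\[
L_n(\log n)\leq\frac{C\log n}{\sqrt n},\qquad L_n(1+\log n)\geq\sqrt n,\qquad L_n(u)\leq C\sqrt n\,u^{d/2}\quad(u\geq1).
\]
The middle estimate uses $(1+10/n)^2\log n\leq1+\log n$. It follows that
\[
\int\rho^{(n)}\dd x=\int_0^\infty e^{-u}L_n(u)\dd u\leq C(\log n)^{d/2}/\sqrt n.
\]

Choose $n_1<n_2<\dots$ with $\sum_j(\log n_j)^{d/2}/\sqrt{n_j}<\infty$ and $\sum_{l<j}\sqrt{n_l}\leq\log n_j$. Translate $\rho^{(n_j)}$ so that it is at most $1/j$ on the ball of radius $j$ around zero, and let $\rho:=\sup_j\rho^{(n_j)}$. Then $\rho$ is positive and integrable. Locally it is a maximum of finitely many Gaussian bumps, so it is continuous and all its local maxima have height one.

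For $a=\log n_j$ we have $L(a)\leq\sum_lL_{n_l}(a)\leq Ca^{1+d/2}$, with $C$ independent of $j$, and $L(a+1)\geq e^{a/2}$. Lemma~\ref{lem:bottleneck} with $b=1$, $a'=a+1$ and $j\to\infty$ gives $\gap=0$.
\end{example}

\section{Lower bounds of the spectral gap}\label{sec:lower}

We first bound the spectral gap in terms of the growth of $L$. This reduces the problem to a question about unions of convex bodies.

\subsection{Growth of the level-set function}

The following estimate is proved by a discrete Hardy-type argument, as is familiar from birth and death chains \cite{Mic}.

\begin{lem}\label{lem:growth}
Let $a>0$ with $L(a)>0$, and put
\[
q_r:=\sup_{u\geq a}\frac{L(u+r)}{L(u)},\qquad Q:=\sum_{r=1}^\infty e^{-r/2}\sqrt{q_r}.
\]
Then $\gap\geq(e^a+28Q^2)^{-1}$.
\end{lem}

\begin{proof}
Let $f\in L_2(\pi)$ and $u_j:=a+j$ for $j\geq0$. Write $L_j:=L(u_j)$ and $S_j:=S(u_j)$, and let $c_j$ be the Lebesgue average of $f$ over $G_{u_j}$. Put $\beta_j:=(e^{-u_j}S_j)^{1/2}$. Since $S$ is nondecreasing, \eqref{eq:dirichlet} yields
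\begin{equation}\label{eq:S}
S_0\leq e^aZ\mathcal E(f),\qquad\sum_{j\geq1}\beta_j^2\leq eZ\mathcal E(f).
\end{equation}
By Jensen's inequality, $L_{i-1}(c_i-c_{i-1})^2\leq\int_{G_{u_{i-1}}}(f-c_i)^2\dd x\leq S_i$. Hence
\[
(e^{-u_j}L_j)^{1/2}|c_j-c_0|\leq\sum_{i=1}^je^{-(j-i)/2}\sqrt{q_{j-i+1}}\;\beta_i.
\]
Young's convolution inequality gives $\sum_{j\geq1}e^{-u_j}L_j(c_j-c_0)^2\leq eQ^2\sum_{j\geq1}\beta_j^2$. Therefore
\begin{align*}
Z\,{\rm Var}_\pi(f)&\leq\int_0^\infty e^{-u}\int_{G_u}(f-c_0)^2\dd x\dd u\\
&\leq S_0+\sum_{j\geq1}e^{1-u_j}\big(S_j+L_j(c_j-c_0)^2\big)
\leq S_0+e(1+eQ^2)\sum_{j\geq1}\beta_j^2.
\end{align*}
The claim follows from \eqref{eq:S}, $Q\geq1$ and $e^2+e^3<28$.
\end{proof}

\begin{defi}
For $M,\alpha\geq1$ let $D_d(M,\alpha)$ be the supremum of
\[
\lambda_d\Big(\bigcup_i\big(m_i+\alpha(K_i-m_i)\big)\Big)\Big/\lambda_d\Big(\bigcup_iK_i\Big).
\]
It is taken over all finite families of convex bodies $K_i\subset\R^d$ with points $m_i\in K_i$, such that the family has at most $M$ members or all its members have aspect ratio at most $M$.
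\end{defi}

Let $\rho_i$ be a bump with $\rho_i(m_i)=1$. If $\rho_i(x)\geq e^{-\alpha u}$, then log-concavity gives $\rho_i(m_i+(x-m_i)/\alpha)\geq e^{-u}$. Thus $L(\alpha u)\leq D_d(M,\alpha)L(u)$ for $\rho\in\mathcal M_d(M)$, and in Lemma~\ref{lem:growth}
\begin{equation}\label{eq:qD}
q_r\leq D_d(M,1+r/a).
\end{equation}
We also record the crude estimate
\begin{equation}\label{eq:crude}
D_d(M,\alpha)\leq(6\alpha M)^d.
\end{equation}
For at most $M$ bodies it follows from the union bound. For aspect ratios at most $M$, let $B_i$ be a largest ball in $K_i$. The dilate of $K_i$ lies in $2\alpha MB_i$, and Vitali's covering lemma, applied to these enlarged balls, gives \eqref{eq:crude}.

\begin{rem}
Taking $M=a=1$ shows that $\gap\geq c$ for any finite number of bumps whose level sets are balls. For $d=1$ this includes all bumps. So Theorem~\ref{thm:upper} needs both $d\geq2$ and elongated modes.
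\end{rem}

\subsection{Spectral gap result in the plane}

\begin{thm}\label{thm:plane}
For every sufficiently large $M$ and every $\rho\in\mathcal M_2(M)$,
\[
\gap\geq c\,\frac{\log\log\log M}{\log M}.
\]
\end{thm}

The proof rests on a covering inequality which improves as the dilation factor approaches one. We use C\'ordoba's $L_2$ method \cite{Co} with a weight that is uniform on a logarithmic scale.

\begin{lem}\label{lem:cover}
Let $M\geq2$, $\varepsilon>0$ and $\tau:=\log(1+1/(6\varepsilon))$. Then
\[
D_2(M,1+\varepsilon)\leq C\Big(1+\frac1\tau\Big)\Big(1+\frac{\log((1+\varepsilon)M)}\tau\Big).
\]
\end{lem}

\begin{proof}
Let $K:=\bigcup_iK_i$. By John's theorem there are points $z_i$ and ellipses $O_i$ centered at zero with $z_i+O_i\subseteq K_i\subseteq z_i+2O_i$. Since $z_i-m_i\in2O_i\subseteq2(K_i-z_i)$,
\[
m_i+(1+\varepsilon)(K_i-m_i)\subseteq K_i':=z_i+(1+3\varepsilon)(K_i-z_i).
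\]
For $s\in[e^{-\tau},1]$ we have $(1-s)(1+3\varepsilon)+s/2\leq1$. Hence
\begin{equation}\label{eq:inside}
p+s(z-p)\in K_i\qquad\text{for }p\in K_i',\quad z\in z_i+\tfrac12O_i,\quad s\in[e^{-\tau},1].
\end{equation}
To each $p\in\bigcup_iK_i'\setminus K$ assign the smallest index $i$ with $p\in K_i'$.

\emph{Step 1: Choice of triangles.}
After a rotation we shall find $F\subseteq\bigcup_iK_i'\setminus K$ with
\begin{equation}\label{eq:F}
\lambda_2\Big(\bigcup_iK_i'\Big)\leq C(1+\varepsilon)\lambda_2(K)+4\lambda_2(F),
\end{equation}
and a triangle $\Delta_p$ with apex $p$ for each $p\in F$. Its base will be a vertical segment in $z_i+\frac12O_i$ with midpoint $z_i$ and length $2h_p$, at horizontal distance $w_p>0$ to the right of $p$. Moreover, with $B:=64(1+3\varepsilon)^2M^2$ we shall have
\begin{equation}\label{eq:Fp}
\lambda_2(F_p)\leq Bw_ph_p,\qquad F_p:=\{q\in F\mid q_1\geq p_1,\ \Delta_q\cap\Delta_p\neq\emptyset\}.
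\end{equation}
Here $p_1,q_1$ denote first coordinates.

Suppose first that the aspect ratios are at most $M$. Let $F$ consist of those $p$ for which $z_i-p$ makes an angle of at most $\pi/4$ with the positive first axis. A rotation by a multiple of $\pi/2$ ensures \eqref{eq:F}. Let $2h_p$ be the shorter semi-axis of $O_i$. As $p\notin K_i$, we have $|z_i-p|\geq2h_p$ and so $w_p\geq h_p$. Thus all rays from $p$ into $\Delta_p$ have slope in $[-2,2]$, which gives
\[
F_p\subseteq p+[0,w_p]\times[-4w_p,4w_p].
\]
The inradius of $K_i$ is at most $4h_p$. Hence $w_p\leq(1+3\varepsilon)\,{\rm diam}\,K_i\leq8(1+3\varepsilon)Mh_p$, and \eqref{eq:Fp} follows.

Suppose next that there are at most $M$ bodies. Let $2h_i$ be the length of the vertical chord of $\frac12O_i$ through zero, and put $h_p:=h_i$. Discard those $p$ whose horizontal distance from their $z_i$ is less than $\lambda_2(K)/(Mh_i)$. Vertical chords of $K_i'$ have length at most $8(1+3\varepsilon)h_i$, so the discarded area is at most $16(1+3\varepsilon)\lambda_2(K)$. Let $F$ consist of the remaining points which lie to the left of their $z_i$. After a rotation by $\pi$, if necessary, \eqref{eq:F} holds. Also
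\[
\lambda_2(F)\leq M(1+3\varepsilon)^2\lambda_2(K)\leq M^2(1+3\varepsilon)^2w_ph_p,
\]
which implies \eqref{eq:Fp}.

\emph{Step 2: The $L_2$ estimate.}
Let $\phi_p$ be the density of $p+T(1,\Theta)$ with independent $T$ and $\Theta$. Here $\Theta$ is uniform on the slopes of the rays from $p$ into $\Delta_p$, and $T$ has density
\[
\omega_p(t):=\frac1{\tau t}\,\mathbf 1_{[e^{-\tau}w_p,\,w_p]}(t).
\]
By \eqref{eq:inside}, $\phi_p$ is supported in $K$. The Cauchy--Schwarz inequality and symmetry give
\begin{equation}\label{eq:CS}
\lambda_2(F)^2\leq\lambda_2(K)\Big\Vert\int_F\phi_p\dd p\Big\Vert_{L_2(\R^2)}^2\leq2\lambda_2(K)\int_F\int_{F_p}\langle\phi_p,\phi_q\rangle\dd q\dd p.
\end{equation}

Fix $p$ and write $w=w_p$, $h=h_p$, $\sigma_0:=h/w$. After a translation and a vertical shear, $p=0$ and
\[
\phi_p(t,\sigma t)=\frac{\omega_p(t)}{2\sigma_0t}\,\mathbf 1_{[-\sigma_0,\sigma_0]}(\sigma).
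\]
Let $q=(x,y)\in F_p$, so that $0\leq x\leq w$, and put $\bar x:=\max\{x,e^{-\tau}w\}$. Since $\phi_q$ is supported to the right of $q$,
\begin{equation}\label{eq:near}
\langle\phi_p,\phi_q\rangle\leq\frac1{2\sigma_0\tau\bar x^2}.
\end{equation}

Now let $|y|>2\sigma_0\bar x$. The inner product is an average over slopes $\theta$ of the integrals $\int_0^\infty\phi_p(x+t,y+\theta t)\,\omega_q(t)\dd t$. If $y=\theta x$, the integral vanishes. Otherwise $\sigma(t):=(y+\theta t)/(x+t)$ is strictly monotone, with
\[
|\sigma'(t)|=\frac{|y-\theta x|}{(x+t)^2}=\frac{|y-\sigma(t)x|}{t(x+t)}.
\]
Substitute $\sigma$ for $t$, and use $\omega_p(x+t)\leq1/(\tau\bar x)$ and $\omega_q(t)\leq1/(\tau t)$. This gives
\begin{equation}\label{eq:far}
\langle\phi_p,\phi_q\rangle\leq\frac1{\tau^2\bar x}\cdot\frac1{2\sigma_0}\int_{-\sigma_0}^{\sigma_0}\frac{{\rm d}\sigma}{|y-\sigma x|}\leq\frac2{\tau^2\bar x|y|}.
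\end{equation}

Note that $\int_0^w{\rm d}x/\bar x=1+\tau$ and $e^{-\tau}h\leq\sigma_0\bar x\leq h$. We integrate \eqref{eq:near} over $|y|\leq2\sigma_0\bar x$ and \eqref{eq:far} over $2\sigma_0\bar x<|y|\leq Be^\tau h$. On the rest of $F_p$ the right-hand side of \eqref{eq:far} is at most $2/(\tau^2Bwh)$, and we use \eqref{eq:Fp}. Altogether,
\[
\int_{F_p}\langle\phi_p,\phi_q\rangle\dd q\leq\frac{2(1+\tau)}\tau+\frac{4(1+\tau)(2\tau+\log B)}{\tau^2}+\frac2{\tau^2}.
\]
Insert this in \eqref{eq:CS} and then in \eqref{eq:F}. The lemma follows, because $\varepsilon\leq1/\tau$ and $\log B\leq C\log((1+\varepsilon)M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Take $a:=\frac12\log\log M$ and $\tau_1:=\log(1+a/6)$. For large $M$ we have $a\geq1$ and $1\leq\tau_1\leq\sqrt{\log M}$. By concavity, $\log(1+a/(6r))\geq\tau_1/r$ for $r\geq1$. So \eqref{eq:qD} and Lemma~\ref{lem:cover} with $\varepsilon=r/a$ give $q_r\leq Cr^3(\log M)/\tau_1$. By Lemma~\ref{lem:growth},
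\[
\frac1{\gap}\leq\sqrt{\log M}+C\,\frac{\log M}{\tau_1}\leq C\,\frac{\log M}{\log\log\log M}.\qedhere
\]
\end{proof}

\subsection{Spectral gap result in higher dimensions}

A \emph{$\delta$-tube} is the $\delta$-neighborhood of a unit segment. Statement (i) below is the \emph{tube doubling conjecture} in $\R^d$.

\begin{thm}\label{thm:equiv}
For each $d\geq2$ the following statements are equivalent.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is $C_\eta$ such that, for all $\delta\in(0,1/2]$, every finite family of $\delta$-tubes $T\subset\R^d$ satisfies
\[
\lambda_d\Big(\bigcup2T\Big)\leq C_\eta\,\delta^{-\eta}\,\lambda_d\Big(\bigcup T\Big).
\]
\item[(ii)] For every $\eta>0$ there is $c_\eta>0$ such that $\gap\geq c_\eta M^{-\eta}$ for all $M\geq2$ and $\rho\in\mathcal M_d(M)$.
\item[(iii)] Statement {\rm(ii)} holds with $\mathcal G_d(M)$ in place of $\mathcal M_d(M)$.
\end{enumerate}
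\end{thm}

The main task is to pass from congruent tubes to convex bodies of arbitrary sizes and shapes.

\begin{lem}\label{lem:tubes}
Assume {\rm(i)}. For all $\alpha\geq1$ and $\eta>0$ there is $C=C(d,\alpha,\eta)$ with $D_d(M,\alpha)\leq CM^\eta$ for all $M\geq2$.
\end{lem}

\begin{proof}
In this proof constants may depend on $\alpha$ and $\eta$. By John's theorem it suffices to bound $\lambda_d(\bigcup\alpha E_i)/\lambda_d(\bigcup E_i)$ for ellipsoids $E_i$. This replaces $\alpha$ by $2d\alpha$ and $M$ by $dM$.

\emph{Step 1: If all semi-axes lie in $[1,H]$, the ratio is at most $CH^\eta$.}
By iteration and scaling we may assume $\alpha=6/5$. Let $x\in\frac65E_i\setminus E_i$, and take the center of $E_i$ as origin. Then $1<|x|\leq6H/5$. Let $s$ be the integer power of $4/3$ with $|x|\leq s<\frac43|x|$.

The segment of length $s$ with midpoint zero and direction $x$ lies in $\frac45E_i$. With $\delta:=1/(8H)$ we have $\delta s\leq1/5$, so the $\delta s$-neighborhood of this segment lies in $E_i$. It is a $\delta$-tube scaled by $s$, and its double contains $x$ in its interior. There are $O(1+\log H)$ values of $s$. We apply (i) for each of them, which is possible since a compact subset of a union of open sets is covered by finitely many. As $\eta$ is arbitrary, the claim follows.

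\emph{Step 2: Aspect ratios at most $M$.}
Let group $j\in\mathbb Z$ consist of the ellipsoids whose longest semi-axis lies in $[M^j,M^{j+1})$. Treat even and odd $j$ separately. Go through the groups in decreasing order, and delete each ellipsoid $E$ which meets a retained ellipsoid $E'$ of an earlier group. In that case the longest semi-axis of $E$ is at most the shortest one of $E'$, so $\alpha E\subseteq(\alpha+2)E'$. The retained parts of the groups have disjoint unions. Apply Step~1 to each of them, after scaling, with $H=M^2$ and dilation factor $\alpha+2$.

\emph{Step 3: At most $M$ ellipsoids.}
Normalize $\lambda_d(\bigcup E_i)=1$, and let $O_i$ be the translate of $E_i$ with center zero. Call $i\neq j$ adjacent if $W:=E_i\cap E_j$ has volume at least $M^{-2}$. In coordinates in which $E_j$ is a unit ball, $W$ then fills at least a fraction $M^{-2}$ of this ball. So it has width at least $cM^{-2}$ in every direction. Hence $cM^{-2}O_j\subseteq W-W\subseteq2O_i$, that is,
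\begin{equation}\label{eq:adjacent}
O_j\subseteq CM^2O_i\qquad\text{for adjacent }i,j.
\end{equation}

We decompose this graph by the ball-growing procedure of Awerbuch \cite{Aw}. Fix $k\in\mathbb N$. Around any vertex there is a radius $r\in\{0,\dots,k-1\}$ such that the graph ball of radius $r+1$ has at most $M^{1/k}$ times as many vertices as that of radius $r$. Otherwise the ball of radius $k$ would have more than $M$ vertices. Declare the smaller ball a cluster, remove the larger one, and continue in the remaining graph until it is empty.

The clusters of this round are mutually non-adjacent and contain at least a fraction $M^{-1/k}$ of the vertices. Repeat the procedure with the vertices not yet in a cluster. After at most $1+M^{1/k}\log M$ rounds none is left.

Within one round, the volumes of the unions of the individual clusters add up to at most $1+M^2\cdot M^{-2}=2$, by Bonferroni's inequality. By \eqref{eq:adjacent}, each cluster satisfies the assumption of Step~1 with $H=(CM^2)^{2k}$ after a linear map. Thus, with a constant which also depends on $k$,
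\[
\lambda_d\Big(\bigcup_i\alpha E_i\Big)\leq C(1+M^{1/k}\log M)M^{4k\eta}.
\]
Choose first $k$ large and then $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Constants may depend on $\eta$. Assume (i), and use Lemma~\ref{lem:growth} with $a:=\eta\log M$. For $r\leq2d\log M$, \eqref{eq:qD} and Lemma~\ref{lem:tubes} give
\[
q_r\leq D_d(M,1+2d/\eta)\leq CM^\eta.
\]
For larger $r$ we have $M^d\leq e^{r/2}$, so \eqref{eq:crude} gives $q_r\leq Cr^de^{r/2}$. Hence $e^a+28Q^2\leq CM^\eta$, which is (ii). Clearly (ii) implies (iii).

Assume (iii), and take a finite family of $\delta$-tubes. Group them according to the unit lattice cube containing their center. Each point lies in tubes from at most $C$ groups, so it suffices to treat one group. Select at most $C\delta^{-2d}$ of its tubes such that, for each $T$ in the group, the two endpoints of the axis are within $\delta$ of those of a selected tube $T'$.

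Let $E'\subseteq T'$ be the ellipsoid which has the axis of $T'$ as its long axis and remaining semi-axes $\delta$. The set $2T$ lies within distance $4\delta$ of the doubled axis of $T'$, and so $2T\subseteq8E'$. Consequently
\[
\frac{\lambda_d(\bigcup2T)}{\lambda_d(\bigcup T)}\leq R:=\frac{\lambda_d(\bigcup8E')}{\lambda_d(\bigcup E')}\leq C\delta^{-2d}.
\]
We may assume $R\geq2(3^d+1)$. Lemma~\ref{lem:transfer} then provides $\rho\in\mathcal G_d(C\delta^{-2d})$ with $\gap\leq CR^{-1/64}$. By (iii), $R\leq C\delta^{-128d\eta}$ for every $\eta>0$. This is (i).
\end{proof}

Wang and Zahl \cite[Sections~1.6 and~12]{WZ} prove statement (i) for $d=3$ and all sufficiently small $\delta$. The remaining $\delta$ are covered by \eqref{eq:crude}. This yields the following result.

\begin{cor}
For every $\eta>0$ there is $c_\eta>0$ such that $\gap\geq c_\eta M^{-\eta}$ for all $M\geq2$ and $\rho\in\mathcal M_3(M)$.
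\end{cor}

\begin{rem}
If (iii) holds for all $d\geq 2$, then every compact set $K\subset\R^d$ containing a unit segment in each direction has Minkowski dimension $d$. This follows from Keleti's projective argument \cite[Theorem~1.2]{Kel}, which we adapt here. Constants may depend on $K$ and $\eta$, and $K_\delta$ denotes the $\delta$-neighborhood of $K$.

A finite union of translates of $K$ contains, for each $\theta\in[0,1]^{d-1}$, a segment
\[
\{(s,b_\theta+s\theta)\mid1\leq s\leq1+1/(2\sqrt d)\}.
\]
The map $(s,y)\mapsto(1/s,y/s)$ is bi-Lipschitz near these segments and sends them into the lines $t\mapsto(t,\theta+tb_\theta)$. Let $\theta$ run through a finite $\delta$-net. The $\delta$-neighborhoods of the image segments have aspect ratio at most $C/\delta$, and their union has volume at most $C\lambda_d(K_\delta)$. Their dilates by a fixed factor cover $[0,\delta]\times[0,1]^{d-1}$. So Lemma~\ref{lem:tubes} gives $\lambda_d(K_\delta)\geq c\delta^{1+\eta}$ for small $\delta$. Applying this to $K^j\subset\R^{dj}$ yields $\lambda_d(K_\delta)\geq c_j\delta^{(1+\eta)/j}$ for every $j\in\mathbb N$, as required.
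\end{rem}

\subsection{Dependence on the dimension}

Finally we fix the number of bumps and let the dimension grow. Here Lemmas~\ref{lem:bottleneck} and \ref{lem:growth} give the same exponential rate.

\begin{prop}\label{prop:dim}
There is an absolute constant $c>0$ such that every maximum $\rho$ of $N$ bumps on $\R^d$ satisfies
\[
\gap\geq\frac c{Nd}\,e^{-d/e}.
\]
For each $d\geq1$ there is a maximum of two rotationally invariant bumps with $\gap\leq3e^{-d/e}$.
\end{prop}

\begin{proof}
Put $a:=d/e$. Log-concavity and the union bound give $q_r\leq N(1+r/a)^d$ in Lemma~\ref{lem:growth}. Thus
\[
Q\leq\sqrt N\sum_{r\geq1}g(a+r),\qquad g(u):=e^{-(u-a)/2}(u/a)^{d/2}.
\]
The function $g$ is unimodal with maximum $g(d)=e^{a/2}$. By Stirling's formula,
\[
\int_0^\infty g(u)\dd u=2e^{a/2}(2e/d)^{d/2}\,\Gamma(d/2+1)\leq C\sqrt d\,e^{a/2}
\]
with an absolute constant $C$. The sum is at most the maximum plus the integral. Hence $Q^2\leq CNd\,e^a$, and the lower bound follows.

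For the upper bound take $\rho(x):=\max\{e^{-|x|},\mathbf 1_{[0,a]}(|x|)\}$. Then $L(u)$ is proportional to $\max\{u,a\}^d$. Lemma~\ref{lem:bottleneck} with $b\downarrow0$ and $a'=d$ gives
\[
\gap\leq e^{-a}+\frac{e^{d-a}}{e^d-1}\leq3e^{-d/e}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Al} I.~Altaf, \emph{On the measure of neighborhoods of Kakeya and truncated Nikodym sets}, arXiv:2611.30622 (2026).

\bibitem{Aw} B.~Awerbuch, \emph{Complexity of network synchronization}, J. ACM \textbf{32} (1985), 804--823.

\bibitem{Co} A.~C\'ordoba, \emph{The Kakeya maximal function and the spherical summation multipliers}, Amer. J. Math. \textbf{99} (1977), 1--22.

\bibitem{FdS} R.~J.~Fern\'andez-Delgado and M.~de~la~Salle, \emph{A construction of Kakeya sets in arbitrary dimension}, arXiv:2607.14824 (2026).

\bibitem{Has} M.~Hasenpflug, \emph{Wasserstein de-initialization for Markov chains}, arXiv:2610.10234 (2026).

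\bibitem{Ka} N.~H.~Katz, \emph{Maximal operators over arbitrary sets of directions}, Duke Math. J. \textbf{97} (1999), 67--79.

\bibitem{Kei} U.~Keich, \emph{On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\R^2$}, Bull. London Math. Soc. \textbf{31} (1999), 213--221.

\bibitem{Kel} T.~Keleti, \emph{Are lines much bigger than line segments?}, Proc. Amer. Math. Soc. \textbf{144} (2016); arXiv:1409.5992.

\bibitem{Mic} L.~Miclo, \emph{An example of application of discrete Hardy's inequalities}, Markov Process. Related Fields \textbf{5} (1999), 319--330.

\bibitem{MiTi02} A.~Mira and L.~Tierney, \emph{Efficiency and convergence properties of slice samplers}, Scand. J. Statist. \textbf{29} (2002), 1--12.

\bibitem{NRS} V.~Natarovskii, D.~Rudolf and B.~Sprungk, \emph{Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling}, Ann. Appl. Probab. \textbf{31} (2021), 806--825; arXiv:1903.03824.

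\bibitem{PRSW} S.~Power, D.~Rudolf, B.~Sprungk and A.~Q.~Wang, \emph{Weak Poincar\'e inequality comparisons for ideal and hybrid slice sampling}, arXiv:2402.13678 (2024).

\bibitem{Re} A.~R\'enyi, \emph{Representations for real numbers and their ergodic properties}, Acta Math. Acad. Sci. Hungar. \textbf{8} (1957), 477--493.

\bibitem{RoRo99} G.~O.~Roberts and J.~S.~Rosenthal, \emph{Convergence of slice sampler Markov chains}, J. R. Stat. Soc. Ser. B \textbf{61} (1999), 643--660.

\bibitem{RuSc} D.~Rudolf and P.~Sch\"ar, \emph{Dimension-independent spectral gap of polar slice sampling}, Stat. Comput. \textbf{34} (2024); arXiv:2305.03685.

\bibitem{Sch} P.~Sch\"ar, \emph{Wasserstein contraction and spectral gap of slice sampling revisited}, Electron. J. Probab. \textbf{28} (2023); arXiv:2305.16984.

\bibitem{St} J.-O.~Str\"omberg, \emph{Maximal functions associated to rectangles with uniformly distributed directions}, Ann. of Math. \textbf{107} (1978), 399--402.

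\bibitem{WZ} H.~Wang and J.~Zahl, \emph{Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions}, arXiv:2502.17655 (2025).

\end{thebibliography}

\end{document}
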